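# Multiplier Methods for Nonlinear Optimal Control: Error Estimates without Coercivity for Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager bounded the error in the augmented Lagrangian approximation to a nonlinear control problem, assuming a Legendre condition and coercivity of the second variation. For $C^2$ data and a free terminal state, we show that coercivity can be deleted from this theorem for almost every initial state. Global results are obtained when the control set is compact, possibly nonconvex, and the data and their state derivatives are Lipschitz continuous. Under an integral Weierstrass condition, the estimate holds in $W^{1,1}\times L^1\times W^{1,1}$, for all small penalty parameters and all bounded multiplier approximations, if and only if the value function has a proximal subgradient at the initial state. The integral condition is itself satisfied after a prevalent linear term in the control, of any prescribed Hölder class below Lipschitz, is added to the cost. For these problems and almost every initial state, the multiplier iteration with a small fixed penalty parameter and globally solved subproblems converges linearly from every bounded starting multiplier.

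**Key words.** multiplier method, optimal control, value function, quadratic growth, prevalence

**AMS subject classifications.** 49M37, 49K40, 60G22

## 1. Introduction

We consider the following control problem on $I=[0,1]$, with states in $R^n$ and controls in $R^m$:

$$
\begin{aligned}
&\text{minimize } C(z)=\int_I h(x(t),u(t))+w(t)\cdot u(t)\,dt\\
&\text{subject to } \dot x(t)=f(x(t),u(t)),\quad u(t)\in\Omega\quad\text{a.e. } t\in I,\qquad x(0)=a.
\end{aligned}\tag{1}
$$

Here $z=(x,u)\in W^{1,\infty}\times L^\infty$, and $w$ is a given continuous function, which may be taken to be zero until § 6. Set $F(z)=f(z)-\dot x$. Given $\varepsilon>0$ and a multiplier approximation $q\in L^\infty$, the augmented Lagrangian problem is

$$
\begin{aligned}
&\text{minimize } C(z)+\langle q,F(z)\rangle+\frac1{2\varepsilon}\langle F(z),F(z)\rangle\\
&\text{subject to } u(t)\in\Omega\quad\text{a.e. }t\in I,\qquad x(0)=a,\qquad x\in W^{1,\infty},
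\end{aligned}\tag{2}
$$

where $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. A minimizer $z_\varepsilon=(x_\varepsilon,u_\varepsilon)$ yields the new multiplier $p_\varepsilon=q+F(z_\varepsilon)/\varepsilon$. The method goes back to Hestenes [11] and Powell [18]. Balakrishnan [1] applied a penalty to the differential equation of a control problem, and Rupp [19] applied the multiplier method.

Our starting point is the error estimate of Hager [10, Thms. 2 and 3]. Let $H=h+w\cdot u+p\cdot f$ be the Hamiltonian, and let $z^*$ be a solution of (1) with costate $p^*$. In [10], $w=0$, the data are $C^2$, the set $\Omega$ is closed and convex, and two conditions are imposed for some $\alpha>0$. The first is coercivity:

$$
\langle z,H_{zz}(z^*,p^*)z\rangle\ge\alpha\|u\|_{L^2}^2
\tag{3}
$$

whenever $\dot x=f_z(z^*)z$, $x(0)=0$, and $u$ is a difference of two $\Omega$-valued $L^2$ controls. The second is the Legendre condition

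$$
v^TH_{uu}(z^*(t),p^*(t))v\ge\alpha|v|^2\qquad\text{for } v\in\Omega-\Omega\text{ and a.e. }t.
\tag{4}
$$

The conclusion is that, when $\varepsilon$ and $\varepsilon\|q-p^*\|_{L^r}$ are small, (2) has a local minimizer with

$$
\|x_\varepsilon-x^*\|_{W^{1,r}}+\|u_\varepsilon-u^*\|_{L^\infty}+\|p_\varepsilon-p^*\|_{W^{1,r}}\le\lambda\varepsilon\|q-p^*\|_{L^r},\qquad 1\le r\le\infty.
\tag{5}
$$

Later work relaxed (3). Dontchev, Hager, Poore, and Yang [8] use a weaker coercivity condition and admit endpoint constraints. Kanzow and Steck [14] and Börgens, Kanzow, and Steck [3] analyze multiplier methods in Banach spaces under second-order sufficient conditions. Since the optimality system of (2) is a perturbation of that of (1), estimates also follow from strong metric subregularity. This property has been established under coercivity on an extended critical cone and, for control-affine problems, under an $L^1$ growth condition; see Osmolovskii and Veliov [17] and the survey [13]. These rate estimates are local, and each postulates a second-order or growth condition at the unknown solution.

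We prove three results that do not postulate such a condition on the cost functional.

First, for data that are $C^2$ on $R^{n+m}$, estimate (5) remains true without (3) for all initial states outside a null set (Theorem 3). Neither $f$ nor $h$ is perturbed, and $\Omega$ is any closed convex set.

Second, suppose that $\Omega$ is compact, that $f,h,f_x,h_x$ are Lipschitz continuous, and that the solution satisfies an integral Weierstrass condition, introduced in § 3. Then the estimate

$$
\|x_\varepsilon-x^*\|_{W^{1,1}}+\|u_\varepsilon-u^*\|_{L^1}+\|p_\varepsilon-p^*\|_{W^{1,1}}\le\lambda\varepsilon\|q-p^*\|_{L^1}
\tag{6}
$$

holds for some $\lambda$, all $\varepsilon\le1/\lambda$, all $q$, and all global (relaxed) minimizers of (2), exactly when the value function has a proximal subgradient at $a$ (Theorem 1). If the integral condition holds uniformly for $a$ in a ball, then a given constant $\lambda$ works outside a set of initial states of measure $O(1/\lambda)$ (Theorem 2). This order is sharp.

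Third, for any such $\Omega$, $f$, $h$ and any $\gamma<1$, the integral condition holds for a prevalent set of $w\in C^\gamma$ (Theorem 4). It also holds almost surely when $w$ is an arbitrarily small multiple of a Brownian path. For these $w$, (6) holds for almost every $a$, with neither (3) nor (4), no convexity of $\Omega$, and no differentiability in $u$. Bang-bang problems and finite control sets are included.

Several ideas come from earlier work. The genericity of second-order conditions in finite dimensions was studied by Spingarn and Rockafellar [20]. Semiconcavity of value functions is classical [5]. Cannarsa, Frankowska, and Scarinci [4] use a proximal subgradient at the initial point to exclude conjugate times when the optimized Hamiltonian is smooth; our Lemma 3 plays a similar role without that smoothness. Domínguez Corella and Wachsmuth [7] show that a residual set of linear perturbations of an affine problem produces a strict bang-bang minimizer, without a rate of growth. Section 6 draws on regularization by noise [6], on its formulation through prevalence [9], on the martingale splitting used in stochastic sewing [15], and on the theorem of Bass and Burdzy [2] that Brownian local times on Lipschitz curves are uniformly bounded.

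Section 2 treats the residual of the differential equation as an independent variable. Section 3 derives quadratic growth from a bound on the costate, and § 4 characterizes the error estimate. The initial state is varied in § 5 and the linear term in § 6. Section 7 gives two examples. Endpoint and state constraints are not considered.

## 2. The perturbed system

Except in Theorem 3, we assume the following.

**(A)** The set $\Omega$ is nonempty and compact, $f$ and $h$ are differentiable in $x$, and $f,h,f_x,h_x$ are Lipschitz continuous on $R^n\times\Omega$.

Since no convexity is assumed, (1) and (2) are posed over relaxed controls. Thus $u(t)$ is a probability measure on $\Omega$, and functions of $u(t)$ are integrated against it. A control is *ordinary* if $u(t)$ is a point mass for almost every $t$. We write $|u(t)-u'(t)|$ for the Kantorovich distance, which is the Euclidean distance for point masses. A *solution* means a global minimizer.

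The relaxed controls form a weak\* sequentially compact set in which the ordinary controls are dense, and the state and cost are weak\* continuous [21]. These facts, and everything in §§ 2–4, remain valid when the control is restricted to nonempty closed sets $\Omega(t)\subset\Omega$ depending measurably on $t$.

We put $y=(x,p)$ and write $H(y,v)$, suppressing $t$. Since $H_y$ is Lipschitz continuous in $v$,

$$
|H(y,v)-H(y,v')-H(y',v)+H(y',v')|\le L|y-y'|\,|v-v'|,
\tag{7}
$$

where $L$ depends only on (A) and on a bound for $|p|$ and $|p'|$.

For a control $u$, a residual $s\in L^1$, and an initial state $b$, define the state and costate by

$$
\dot x=f(x,u)+s,\quad x(0)=b,\qquad \dot p=-H_x(y,u),\quad p(1)=0.
\tag{8}
$$

Let $J(u,s,b)=C(x,u)$, and define

$$
V(b)=\min_uJ(u,0,b),\qquad E(u)=J(u,0,a)-V(a),\qquad \|s\|_*=\max_{t\in I}\Big|\int_0^ts\Big|.
$$

The letter $c$ denotes a generic constant. In §§ 2–4 it depends only on the dimensions and the constants in (A).

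**LEMMA 1.** *All costates satisfy $\|p\|_{L^\infty}\le c$. Given two triples $(u,s,b)$ and $(u',s',b')$, let $\Delta=\|u'-u\|_{L^1}+\|s'-s\|_*+|b'-b|$. Then*

$$
\|x'-x\|_{L^\infty}+\|p'-p\|_{W^{1,1}}\le c\Delta,
\tag{9}
$$

$$
\Big|J(u',s',b')-J(u,s,b)-\int_I[H(y,u')-H(y,u)]\,dt-\langle p,s'-s\rangle-p(0)\cdot(b'-b)\Big|\le c\Delta^2,
\tag{10}
$$

$$
|J(u',s,b)-J(u,s,b)-E(u')+E(u)|\le c\|u'-u\|_{L^1}(\|s\|_*+|b-a|).
\tag{11}
$$

*Proof.* The derivatives $f_x$ and $h_x$ are bounded, and hence so is $p$. Gronwall's inequality, applied to the integrated state equation and then to the costate equation, gives (9).

After an integration by parts, the expression inside the absolute value in (10) equals

$$
\int_I H(x',p,u')-H(x,p,u')-H_x(x,p,u)\cdot(x'-x)\,dt.
$$

The integrand is bounded in modulus by $c|x'-x|(|x'-x|+|u'-u|)$, which proves (10).

In particular, the gradient of $J$ with respect to $(s,b)$ is $(p,p(0))$. Let $\pi$ be the difference of the costates for $u'$ and $u$ at a point of the segment from $(0,a)$ to $(s,b)$. The derivative of $J(u',\cdot)-J(u,\cdot)$ along the segment is

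$$
\langle\pi,s\rangle+\pi(0)\cdot(b-a)=-\int_I\dot\pi(t)\cdot\Big(b-a+\int_0^ts\Big)dt.
$$

By (9), $\|\dot\pi\|_{L^1}\le c\|u'-u\|_{L^1}$, and (11) follows. □

With $s=-F(z)$, problem (2) becomes

$$
\underset{u,\ s\in L^\infty}{\text{minimize}}\quad J(u,s,a)-\langle q,s\rangle+\frac1{2\varepsilon}\langle s,s\rangle.
\tag{12}
$$

**LEMMA 2.** *Problems (1) and (2) have solutions. If $z_\varepsilon$ solves (2) and $s=-F(z_\varepsilon)$, then $p_\varepsilon$ is the costate of $(u_\varepsilon,s,a)$, and*

$$
s=\varepsilon(q-p_\varepsilon).
\tag{13}
$$

*For a solution of either problem, the curve $y=(x,p)$ is Lipschitz continuous, and $u(t)$ is concentrated on the minimizers of $H(y(t),\cdot)$ for almost every $t$.*

*Proof.* Existence for (1) follows from compactness. Consider (12) with $s\in L^2$. Since costates are bounded, $J(u,s,a)\ge V(a)-c\|s\|_{L^2}$, so minimizing sequences are bounded. Weak convergence in $L^2$ implies convergence in $\|\cdot\|_*$. By (9), $J$ is therefore sequentially continuous for weak\* convergence of $u$ and weak convergence of $s$, and a minimizer exists.

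At a minimizer over either $L^2$ or $L^\infty$, differentiation in $s$ gives $p-q+s/\varepsilon=0$. Hence $s\in L^\infty$ and $p=p_\varepsilon$, and $y$ is Lipschitz continuous by (8).

Finally, insert $u'=u+\theta(v-u)$ in (10), where $v$ is any control and the convex combination is one of measures. Letting $\theta\downarrow0$ gives $\int_I H(y,v)-H(y,u)\,dt\ge0$. Choose for $v$ a measurable selection of minimizers of $H(y(t),\cdot)$. □

## 3. Quadratic growth

Given a continuous curve $y$ and $\rho>0$, let

$$
e(t,v)=H(y(t),v)-\min_{\Omega}H(y(t),\cdot),\qquad
g_\rho(t)=\max_{v,v'\in\Omega}\{\rho|v-v'|-e(t,v)-e(t,v')\}.
$$

We say that $y$ satisfies the *integral Weierstrass condition* if there is a finite function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that

$$
\int_Qg_\rho(t)\,dt\le\omega(|Q|)\rho^2\qquad\text{for all }\rho>0\text{ and all dyadic intervals }Q\subset I.
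\tag{14}
$$

The quotient $g_\rho(t)/\rho$ bounds the diameter of the set of minimizers of $H(y(t),\cdot)$. Letting $\rho\to0$ in (14), we see that the minimizer is unique for almost every $t$. By Lemma 2, *a solution of (1) or (2) whose curve satisfies (14) has an ordinary control.*

Condition (14) follows from the pointwise condition

$$
e(t,v)\ge\alpha|v-u^*(t)|^2\qquad\text{for all }v\in\Omega\text{ and a.e. }t,
\tag{15}
$$

where $\alpha>0$ and $u^*$ is ordinary, since then $g_\rho\le\rho^2/(2\alpha)$. In turn, (15) holds along a solution when $\Omega$ is convex and $H(y^*(t),\cdot)$ is uniformly strongly convex on $\Omega$. Section 6 shows that (14) holds much more widely.

**LEMMA 3.** *Let $z^*$ be a solution of (1) whose curve $y^*$ satisfies (14). There is a number $\tau\in(0,1]$, depending only on $\omega$ and the constants in (A), with the following property. If $u$ is a control, $p$ is the costate of $(u,0,a)$, and*

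$$
\min_{0\le t\le\tau}|p(t)-p^*(t)|^2\le K'E(u)
\tag{16}
$$

*for some $K'\ge0$, then $\|u-u^*\|_{L^1}^2\le4^{1/\tau}(1+K')E(u)$.*

*Proof.* Write $E=E(u)$ and $d(t)=\int_0^t|u-u^*|$, and let $t_0$ attain the minimum in (16). Fix $t\ge\tau$. On $[0,t]$ we have $|x-x^*|\le c\,d(t)$. Gronwall's inequality for the costate, applied forward and backward from $t_0$, then gives

$$
|y-y^*|\le c\big(\sqrt{K'E}+d(t)\big)\quad\text{on }[0,t].
$$

Let $u'$ equal $u^*$ on $[0,t]$ and $u$ on $(t,1]$. Since $E(u')\ge0$, the expansion (10) about $u$ yields

$$
\int_0^tH(y,u)-H(y,u^*)\le E+c\,d(t)^2.
$$

By (7), the integrand is at least $e(\cdot,u)-L|y-y^*|\,|u-u^*|$, where $e$ is formed along $y^*$. Consequently,

$$
\int_0^te(\cdot,u)\le(1+K')E+c_1d(t)^2\qquad\text{for }t\ge\tau,
\tag{17}
$$

with $c_1\ge1$ independent of $\tau$ and $K'$.

Choose $\tau=2^{-k}$ so that $\omega(\tau)\le1/(16c_1)$. Put $Q_i=[(i-1)\tau,i\tau]$ and $d_i=d(i\tau)$. Integrating the inequality $\rho|u-u^*|\le e(\cdot,u)+g_\rho$ over $Q_i$ and optimizing in $\rho$, we obtain

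$$
d_i-d_{i-1}\le2\Big(\omega(\tau)\int_{Q_i}e(\cdot,u)\Big)^{1/2}\le\tfrac12\sqrt{(1+K')E}+\tfrac12d_i.
$$

The last step uses (17) and $e\ge0$. Thus $d_i\le2d_{i-1}+\sqrt{(1+K')E}$. Since $d_0=0$, it follows that $d(1)\le2^{1/\tau}\sqrt{(1+K')E}$. □

## 4. Error estimates

Lemma 3 reduces the error estimate to a property of a function of $n$ variables.

**THEOREM 1.** *Assume (A), and let $z^*$ be a solution of (1) whose curve satisfies (14). The following are equivalent.*

(i) *The value function has a proximal subgradient at $a$: for some $\xi\in R^n$ and $K\ge0$,*

$$
V(b)\ge V(a)+\xi\cdot(b-a)-K|b-a|^2\qquad\text{for all }b.
\tag{18}
$$

(ii) *For some $\Gamma>0$, every control satisfies $\|u-u^*\|_{L^1}^2\le\Gamma E(u)$.*

(iii) *For some $\lambda\ge1$, all $0<\varepsilon\le1/\lambda$, and all $q\in L^\infty$, every solution of (2) satisfies (6).*

*When these conditions hold, $z^*$ is the only solution of (1), and one can take $\lambda=c_\omega(1+K)$, where $c_\omega$ depends only on $\omega$ and the constants in (A). With this choice we also have*

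$$
\|x_\varepsilon-x^*\|_{L^\infty}+\|u_\varepsilon-u^*\|_{L^1}+\|p_\varepsilon-p^*\|_{W^{1,1}}\le\lambda\varepsilon\|q-p^*\|_*.
\tag{19}
$$

*If in addition (15) holds, then (5) holds for every $r$, with $c_\omega$ depending also on $\alpha$.*

Since $V$ is Lipschitz continuous, it is enough to verify (18) for $b$ near $a$.

*Proof.* Suppose that (i) holds, and let $p$ be the costate of $(u,0,a)$. Combining (18), the inequality $V(b)\le J(u,0,b)$, and (10), we have

$$
0\le E(u)+(p(0)-\xi)\cdot(b-a)+(K+c)|b-a|^2\qquad\text{for all }b.
$$

Hence $|p(0)-\xi|^2\le4(K+c)E(u)$. The choice $u=u^*$ shows that $\xi=p^*(0)$. Lemma 3 now gives (ii), with $\Gamma$ at most a constant depending on $\omega$ times $1+K$.

Conversely, (ii) and (11) imply that

$$
J(u,0,b)-J(u^*,0,b)\ge\Gamma^{-1}\|u-u^*\|_{L^1}^2-c\|u-u^*\|_{L^1}|b-a|\ge-c\Gamma|b-a|^2.
$$

Minimizing over $u$ and expanding $J(u^*,0,b)$ by (10) gives (i).

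Next assume (ii), and let $(u_\varepsilon,s)$ solve (12). Since $J(u_\varepsilon,s,a)\le J(u^*,s,a)$, (11) gives

$$
\|u_\varepsilon-u^*\|_{L^1}^2\le\Gamma E(u_\varepsilon)\le c\Gamma\|u_\varepsilon-u^*\|_{L^1}\|s\|_*.
$$

Let $\Theta$ be the left side of (19). By (9) and (13),

$$
\Theta\le c_2(1+\Gamma)\|s\|_*\le c_2(1+\Gamma)\varepsilon(\|q-p^*\|_*+\Theta).
$$

This proves (19) when $\lambda\ge2c_2(1+\Gamma)$ and $\varepsilon\le1/\lambda$. Moreover, (8) and (13) give

$$
|\dot y_\varepsilon-\dot y^*|\le c(|y_\varepsilon-y^*|+|u_\varepsilon-u^*|)+|s|,\qquad
\|s\|_{L^r}\le\varepsilon\|q-p^*\|_{L^r}+\varepsilon\Theta.
$$

Taking $r=1$ and enlarging $\lambda$ by a constant factor, we obtain (6).

If (15) holds and $v$ minimizes $H(y_\varepsilon(t),\cdot)$, then (7) implies that

$$
\alpha|v-u^*(t)|^2\le H(y^*(t),v)-H(y^*(t),u^*(t))\le L|y_\varepsilon(t)-y^*(t)|\,|v-u^*(t)|.
$$

By Lemma 2, $\|u_\varepsilon-u^*\|_{L^\infty}\le L\Theta/\alpha$. The preceding bounds for $\dot y_\varepsilon-\dot y^*$ and $s$ then yield (5).

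Finally, assume (iii), and take $q=p^*$ and $\varepsilon=1/\lambda$. A solution of (2) exists, and by (6) it equals $z^*$. The minimum in (12) is therefore $V(a)$. If $p$ is the costate of $(u,0,a)$, (10) gives

$$
0\le E(u)+\langle p-p^*,s\rangle+(c+\lambda/2)\|s\|_{L^2}^2\qquad\text{for all }s\in L^\infty.
$$

Minimizing in $s$, we find that

$$
\|p-p^*\|_{L^2}^2\le c\lambda E(u).
\tag{20}
$$

Thus (16) holds with $K'=c\lambda/\tau$, and Lemma 3 gives (ii). Uniqueness follows from (ii). □

No smallness of $q-p^*$ is required, so (6) can be iterated from any starting point.

**COROLLARY 1.** *Suppose that the hypotheses of Theorem 1 and condition (i) hold. Let $p_0\in L^\infty$ be arbitrary. Let $z_{k+1}$ be any solution of (2) with $q=p_k$ and $\varepsilon=\varepsilon_k\le1/\lambda$, and set $p_{k+1}=p_k+F(z_{k+1})/\varepsilon_k$. Then, for $k\ge1$,*

$$
\|x_k-x^*\|_{W^{1,1}}+\|u_k-u^*\|_{L^1}+\|p_k-p^*\|_{W^{1,1}}\le\Big(\prod_{i<k}\lambda\varepsilon_i\Big)\|p_0-p^*\|_{L^1}.
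$$

## 5. Almost every initial state

We now bound the size of the set where (18) fails. The argument is a standard maximal function estimate for convex functions.

**LEMMA 4.** *Assume (A), and let $\tilde V(b)$ be the infimum of $J(u,0,b)$ over any fixed nonempty family of controls. For each ball $D\subset R^n$ there is a constant $c$ such that, for every $K>0$, inequality (18) holds for $\tilde V$, with some $\xi$, at all $a\in D$ outside a set of measure at most $c/K$.*

*Proof.* By Lemma 1, the gradients of the functions $J(u,0,\cdot)$ are uniformly bounded and uniformly Lipschitz continuous. Hence $\tilde V$ is Lipschitz continuous, and $U(b)=c|b|^2-\tilde V(b)$ is convex. The Laplacian of $U$ is a nonnegative Radon measure $\mu$. With $D(a,r)$ the ball of center $a$ and radius $r$, put

$$
M(a)=\sup_{0<r\le2}r^{-n}\mu(D(a,r)).
$$

Let $\zeta$ be a subgradient of $U$ at $a$, and let $U_a(b)=U(b)-U(a)-\zeta\cdot(b-a)\ge0$. For $|b-a|=r\le1$, Jensen's inequality and the mean value formula for the Laplacian give

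$$
U_a(b)\le\frac{c}{r^n}\int_{D(a,2r)}U_a\le c\int_0^{2r}\sigma^{1-n}\mu(D(a,\sigma))\,d\sigma\le cM(a)r^2.
$$

This proves (18) for $|b-a|\le1$ with constant $cM(a)$. By Lipschitz continuity, it holds for all $b$ with constant $c(1+M(a))$. The Hardy–Littlewood inequality bounds the measure of $\{a\in D:M(a)>N\}$ by $c/N$. This gives the assertion for large $K$, and for the remaining $K$ we enlarge $c$. □

Lemma 4 and the bound $\lambda=c_\omega(1+K)$ in Theorem 1 give the next result.

**THEOREM 2.** *Assume (A). For almost every $a$, any solution of (1) whose curve satisfies (14) has all the properties (i)–(iii). Suppose further that for each $a$ in a ball $D$, some solution satisfies (14) with a function $\omega$ independent of $a$. Then, for every $\lambda\ge1$, (iii) holds with the constant $\lambda$ at all $a\in D$ outside a set of measure at most $c/\lambda$, where $c$ is independent of $\lambda$.*

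In the second case, the iteration with a fixed parameter $\varepsilon$ converges linearly from every $p_0$, except for a set of initial states in $D$ of measure $O(\varepsilon)$.

We return to the setting of [10], where the controls are ordinary, $\Omega$ may be unbounded, and no growth condition is placed on the data.

**THEOREM 3.** *Let $w=0$, let $\Omega$ be closed and convex, and let $f$ and $h$ be $C^2$ on $R^{n+m}$. There is a null set $Z\subset R^n$, depending only on $f$, $h$, and $\Omega$, with the following property. Let $z^*$ solve (1) in $W^{1,\infty}\times L^\infty$ and satisfy (4). If either $a\notin Z$ or (3) holds, then there is a constant $\lambda$ such that, for $q\in L^\infty$ and for $\varepsilon$ and $\varepsilon\|q-p^*\|_{L^1}$ sufficiently small, (2) has a local minimizer in $W^{1,\infty}\times L^\infty$ that satisfies (5) for every $r$.*

The alternative (3) is the case treated by Hager. We include it to show that it also follows from Theorem 1.

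*Proof.* Let $D$ be an open ball with rational center and radius, and let $N$ be an integer. Consider the ordinary $\Omega$-valued controls with $|u|\le N$ whose states exist on $I$ and satisfy $|x|\le N$ for every initial state in $D$. When this family is nonempty, let $V_{D,N}(b)$, $b\in D$, be the infimum of the cost over it. Cutting off $f$ and $h$ outside a large ball does not change $V_{D,N}$. By Lemma 4, $V_{D,N}$ has a proximal subgradient almost everywhere in $D$. Let $Z$ be the union of these countably many exceptional sets.

Given $z^*$, multiply $f$ and $h$ by a smooth, compactly supported function that equals one within distance two of the essential range of $z^*$. Restrict the controls to

$$
\Omega(t)=\{v\in\Omega:|v-u^*(t)|\le\delta\}.
$$

The results of §§ 2–4 apply to this localized problem; call its value function $V_\delta$. For small $\delta$, all its trajectories that start within $\delta$ of $a$ stay where the cutoff equals one. Since ordinary controls are dense, $z^*$ solves the localized relaxed problem.

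By (4) and the uniform continuity of $H_{uu}$ on bounded sets, we can decrease $\delta$ so that $H(y,\cdot)$ is uniformly strongly convex on $\Omega(t)$ whenever $|y-y^*(t)|\le\delta$. In particular, (15) holds on $\Omega(t)$.

Suppose that $a\notin Z$. Choose $D$ with $a\in D\subset D(a,\delta)$, and take $N$ so large that the family defining $V_{D,N}$ contains all ordinary controls of the localized problem. Then $V_\delta\ge V_{D,N}$ on $D$, with equality at $a$ because $z^*$ is optimal. A proximal subgradient of $V_{D,N}$ at $a$ is thus one of $V_\delta$, and (i) holds.

Suppose instead that (3) holds. For an ordinary localized control $u$, integration by parts and Taylor's theorem give

$$
E(u)=\langle H_u,u-u^*\rangle+\tfrac12\langle z-z^*,H_{zz}(z-z^*)\rangle+o(1)\|u-u^*\|_{L^2}^2.
$$

The derivatives are evaluated at $(z^*,p^*)$, and $o(1)\to0$ uniformly as $\delta\to0$. The first term is nonnegative. Also, $x-x^*$ differs uniformly from the solution of the linearized equation by $o(1)\|u-u^*\|_{L^2}$. Hence $E(u)\ge\frac\alpha4\|u-u^*\|_{L^1}^2$ for small $\delta$. Both sides are weak\* continuous in $u$, so (ii) holds.

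In either case, every solution of the localized version of (2) satisfies (5) when $\varepsilon\le1/\lambda$. If $\varepsilon\|q-p^*\|_{L^1}$ is small, then $|y_\varepsilon-y^*|\le\delta/2$ and $|u_\varepsilon-u^*|\le\delta/2$ almost everywhere. Strong convexity and Lemma 2 show that $u_\varepsilon$ is ordinary. Neither the cutoff nor the added constraint is active near $z_\varepsilon$, so $z_\varepsilon$ is a local minimizer of the original problem (2). □

## 6. Removing the Legendre condition

We again assume (A), and show that a rough $w$ forces (14). The curve $y^*$ depends on the whole path $w$. For this reason we prove (14) for all Lipschitz curves simultaneously.

Let $H_0(y,v)=h(x,v)+p\cdot f(x,v)$, and for $\zeta\in R^m$ define

$$
\varphi(y,\zeta)=\min_{v\in\Omega}\{H_0(y,v)+\zeta\cdot v\},\qquad e(y,\zeta,v)=H_0(y,v)+\zeta\cdot v-\varphi(y,\zeta).
$$

For a concave function $\psi$ on $R^m$, let

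$$
G_\rho\psi(\zeta)=\rho^{-2}\sum_{j=1}^m\big[2\psi(\zeta)-\psi(\zeta+\rho\mathbf e_j)-\psi(\zeta-\rho\mathbf e_j)\big],
$$

where the $\mathbf e_j$ are the coordinate vectors. Each bracket is nonnegative. We write $G_\rho(y,\zeta)$ when $\psi=\varphi(y,\cdot)$, and we set $\nu=1/(2\sqrt m)$.

**LEMMA 5.** *Suppose that $e(y,\zeta,v_0)=0$ and $L|y-y'|+|\zeta-\zeta'|\le\nu\rho$, with $L$ as in (7). Then*

$$
\nu\rho|v-v_0|\le e(y',\zeta',v)+\rho^2G_\rho(y,\zeta)\qquad\text{for all }v\in\Omega.
\tag{21}
$$

*Proof.* Test the two minima $\varphi(y,\zeta\pm\rho\mathbf e_j)$ with $v$ and $v_0$, in either order. This shows that the $j$th bracket is at least $\rho|(v-v_0)_j|-e(y,\zeta,v)$. Selecting the largest component gives

$$
2\nu\rho|v-v_0|\le e(y,\zeta,v)+\rho^2G_\rho(y,\zeta).
$$

By (7), $e(y,\zeta,v)\le e(y',\zeta',v)-e(y',\zeta',v_0)+\nu\rho|v-v_0|$. Since $e\ge0$, (21) follows. □

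Let $B^\kappa$ be an $m$-dimensional fractional Brownian motion with Hurst index $\kappa\in(0,1)$, and put $\beta=1-\kappa$. We take

$$
w=w_0+\sigma B^\kappa,
$$

where $\sigma>0$ and $w_0$ is deterministic and continuous. The paths of $B^\kappa$ are Hölder continuous of every order below $\kappa$. By the moving average representation [16], $w$ is adapted to a filtration $(\mathcal F_t)$ such that, for $t'<t$, the conditional law of $w(t)$ given $\mathcal F_{t'}$ is Gaussian with covariance a fixed positive multiple of $(t-t')^{2\kappa}$ times the identity.

Let $\|\cdot\|_l$ be the $L^l$ norm on the probability space, and define

$$
A_Q(\psi,\rho)=\int_QG_\rho\psi(w(t))\,dt.
$$

**LEMMA 6.** *Let $Q\subset I$ be an interval of length $\tau$. Let $\psi$ and $\psi'$ be deterministic concave functions with Lipschitz constant at most one, and let $\delta=\sup|\psi-\psi'|+|\rho-\rho'|$. For each integer $l\ge1$,*

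$$
\|A_Q(\psi,\rho)\|_l\le c\tau^\beta,
\tag{22}
$$

$$
\|A_Q(\psi,\rho)-A_Q(\psi',\rho')\|_l\le c\tau^\beta(\delta\tau^{-\kappa})^{\beta^2/8},
\tag{23}
$$

*where $c$ depends only on $l,m,\kappa,\sigma$.*

*Proof.* In the sense of distributions,

$$
G_\rho\psi=-\sum_j\partial_j^2\int_{-1}^1(1-|r|)\,\psi(\cdot+r\rho\mathbf e_j)\,dr.
$$

Each integral has Lipschitz constant at most one, and it changes by at most $\delta$ when $(\psi,\rho)$ is replaced by $(\psi',\rho')$. Moving one or both derivatives onto the Gaussian density, we obtain

$$
\begin{aligned}
0\le\mathbb E[G_\rho\psi(w(t))\mid\mathcal F_{t'}]&\le c(t-t')^{-\kappa},\\
\big|\mathbb E[(G_\rho\psi-G_{\rho'}\psi')(w(t))\mid\mathcal F_{t'}]\big|&\le c\min\{(t-t')^{-\kappa},\delta(t-t')^{-2\kappa}\}\\
&\le c\delta^\beta(t-t')^{-\kappa(1+\beta)}.
\end{aligned}\tag{24}
$$

Write $A_Q^l$ as $l!$ times an integral over ordered times. Since $G_\rho\psi\ge0$, successive conditioning gives $\mathbb EA_Q^l\le l!\,(c\tau^\beta)^l$. This is (22).

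For (23), we may assume that $l\ge2/\beta$ and, by (22), that $\chi=\delta\tau^{-\kappa}$ lies in $(0,1]$. Divide $Q$ into $N$ equal intervals $Q_i$. Let $X_i$ be the difference and $Y_i$ the sum of $A_{Q_i}(\psi,\rho)$ and $A_{Q_i}(\psi',\rho')$. Let $\bar X_i$ be the conditional expectation of $X_i$ at the left endpoint of $Q_i$. Since $\kappa(1+\beta)=1-\beta^2<1$, (24) gives

$$
\sum_i|\bar X_i|\le cN\delta^\beta(\tau/N)^{1-\kappa(1+\beta)}\le c\tau^\beta\chi^\beta N.
$$

Also $\sum X_i^2\le(\max Y_i)\sum Y_i$. By the Schwarz inequality and (22),

$$
\Big\|\Big(\sum X_i^2\Big)^{1/2}\Big\|_l\le\|\max Y_i\|_l^{1/2}\Big\|\sum Y_i\Big\|_l^{1/2}\le c\big(N^{1/l}(\tau/N)^\beta\tau^\beta\big)^{1/2}\le c\tau^\beta N^{-\beta/4}.
$$

Burkholder's inequality for the martingale differences $X_i-\bar X_i$ now yields

$$
\Big\|\sum X_i\Big\|_l\le c\tau^\beta(\chi^\beta N+N^{-\beta/4}).
$$

Take $N=\lceil\chi^{-\beta/2}\rceil$. □

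Let $\mathcal Y_M$ be the set of curves $y:I\to R^{2n}$ whose supremum norm and Lipschitz constant are at most $M$. We write $C^\gamma$ for the Hölder space of maps from $I$ to $R^m$, with $C^0$ the space of continuous maps.

**LEMMA 7.** *Suppose that $0\le\gamma<\kappa<1$, that $w_0\in C^\gamma$, and that $\eta=\gamma-\kappa+\beta^3/16$ is positive. Almost surely, for every $M$ there is a finite $c$ such that*

$$
\int_Qg_\rho(t)\,dt\le c|Q|^\eta\rho^2
\tag{25}
$$

*for all $y\in\mathcal Y_M$, all $\rho>0$, and all dyadic intervals $Q$.*

*Proof.* It suffices to fix an integer $M$ and to prove (25) almost surely on the event that $|w|\le M$ and $|w(t)-w(t')|\le M|t-t'|^\gamma$ for $t\ne t'$. Put $c_0=M+\sqrt{2n}$, and let $L\ge1$ satisfy (7) on the ball of radius $c_0$. Define

$$
\theta=\beta^3/16,\qquad\tau_k=2^{-k},\qquad\Lambda=4Lc_0/\nu,\qquad\rho_k=\Lambda\tau_k,\qquad R_k=(M+\sqrt m+\Lambda)\tau_k^\gamma.
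$$

Let $\mathcal D_k$ be the family of dyadic intervals of length $\tau_k$. The *grid points of level $k$* are the points $\bar y\in\tau_k\mathbb Z^{2n}$ with $|\bar y|\le c_0$ and the points $\bar\zeta\in\tau_k\mathbb Z^m$ with $|\bar\zeta|\le M+\sqrt m$.

*Step 1: estimates at grid points.* Consider grid points $\bar y,\bar y',\bar\zeta$ of level $k$ with $|\bar y-\bar y'|\le3c_0\tau_k$. Let $\Omega'$ be the compact set of all $v$ that attain $\varphi(\bar y,\zeta)$ or $\varphi(\bar y',\zeta)$ for some $\zeta$ with $|\zeta-\bar\zeta|\le R_k$. Let $d$ be its diameter, and fix $v_0\in\Omega'$. If $d>0$, set

$$
\psi(\zeta)=d^{-1}\min_{v\in\Omega'}\{H_0(\bar y,v)-H_0(\bar y,v_0)+\zeta\cdot(v-v_0)\},
$$

and define $\psi'$ in the same way from $\bar y'$. If $d=0$, set $\psi=\psi'=0$.

These functions are deterministic and concave, with Lipschitz constant at most one. By (7), $|\psi-\psi'|\le3Lc_0\tau_k$. On the ball $|\zeta-\bar\zeta|\le R_k$, the functions $d\psi$ and $d\psi'$ differ from $\varphi(\bar y,\cdot)$ and $\varphi(\bar y',\cdot)$ by affine functions.

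Let $Q\in\mathcal D_k$. Apply (23) to $\psi$ and $\psi'$ at the radius $\rho_k$, and then to each function separately at the radii $\rho_i$ and $\rho_{i+1}$, $i\ge k$. Summing a geometric series gives

$$
\Big\|\sup_{i\ge k}|A_Q(\psi,\rho_i)-A_Q(\psi',\rho_i)|\Big\|_l\le c\tau_k^{\beta+2\theta}.
$$

The functions $\varphi(\bar y,\cdot)$ are uniformly Lipschitz continuous. The same summation, together with (22) for $i\le k$, therefore gives

$$
\Big\|\sup_{i\ge0}A_Q(\varphi(\bar y,\cdot),\rho_i)\Big\|_l\le c(k+1)\tau_k^\beta.
$$

There are at most $c\tau_k^{-(1+2n+m)}$ choices of $(Q,\bar y,\bar y',\bar\zeta)$ at level $k$. Take $l$ large, and apply Markov's inequality and the Borel–Cantelli lemma. Almost surely there is a finite $c$ such that, for all $k$ and all these choices,

$$
\sup_{i\ge k}|A_Q(\psi,\rho_i)-A_Q(\psi',\rho_i)|\le c\tau_k^{\beta+\theta},
\tag{26}
$$

$$
\sup_{i\ge0}\int_QG_{\rho_i}(\bar y,w(t))\,dt\le c\tau_k^{\beta/2}.
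\tag{27}
$$

The rest of the proof is deterministic. Its constants may depend on the path $w$, but not on $y$.

*Step 2: freezing the curve.* Let $y\in\mathcal Y_M$. On each interval of $\mathcal D_k$, let $y_k(t)$ be a grid point of level $k$ nearest to the value of $y$ at the left endpoint. Then $|y_k-y|\le c_0\tau_k$. For a dyadic interval $Q$, define

$$
S_k(Q)=\sup_{i\ge k}\int_QG_{\rho_i}(y_k(t),w(t))\,dt,\qquad T_k=1+\max_{j\le k}S_j(I).
$$

For $k\ge1$ and $P\in\mathcal D_k$, apply Step 1 with $\bar y$ and $\bar y'$ the values of $y_k$ and $y_{k-1}$ on $P$, and with $\bar\zeta$ nearest to the value of $w$ at the left endpoint. Denote the resulting set and its diameter by $\Omega_P$ and $d_P$. For $t\in P$ and $i\ge k$, the points $w(t)$ and $w(t)\pm\rho_i\mathbf e_j$ lie within $R_k$ of $\bar\zeta$. Second differences annihilate affine functions, so (26) implies that

$$
S_k(Q)\le S_{k-1}(Q)+c\tau_k^{\beta+\theta}\sum_{P\in\mathcal D_k}d_P\qquad\text{if }|Q|\ge\tau_k.
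\tag{28}
$$

*Step 3: the sum of the diameters.* We claim that

$$
\tau_k\sum_{P\in\mathcal D_k}d_P\le c\tau_k^\gamma T_{k-1}.
\tag{29}
$$

If $\nu\rho_0<4R_k$, then $\tau_k^\gamma$ is bounded below, and (29) follows from $d_P\le\operatorname{diam}\Omega$. Otherwise, let $j$ be the largest index with $\nu\rho_j\ge4R_k$. Then $\rho_j\le c\tau_k^\gamma$, and $j<k$ because $\rho_k\le R_k$.

Let $t\in P$. Every $v\in\Omega_P$ satisfies $e(y',\zeta',v)=0$ for some $(y',\zeta')$ with $|y'|\le c_0$ and

$$
L|y'-y_j(t)|+|\zeta'-w(t)|\le2Lc_0\tau_j+2R_k\le\nu\rho_j.
$$

Lemma 5 gives $d_P\le2\nu^{-1}\rho_jG_{\rho_j}(y_j(t),w(t))$. Integrating over $P$ and summing, we obtain $\tau_k\sum d_P\le c\rho_jS_j(I)$, which proves (29).

*Step 4: summation over scales.* Since $\beta+\theta-1+\gamma=\eta$, (28) and (29) yield

$$
S_k(Q)\le S_{k-1}(Q)+c\tau_k^\eta T_{k-1}.
$$

With $Q=I$, this gives $T_k\le(1+c\tau_k^\eta)T_{k-1}$. By (27), $T_0\le c$, and so the $T_k$ are bounded.

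For $Q\in\mathcal D_j$, sum the recursion over the levels above $j$, starting from (27). Since $\eta<\beta/2$, we obtain $S_k(Q)\le c|Q|^\eta$ for $k\ge j$. The same bound holds for $k<j$ by (27), since $y_k$ is then constant on $Q$ and its value is a grid point of level $j$.

Finally, suppose that $\rho\le\nu\rho_0$, and let $k$ be the largest index with $\rho\le\nu\rho_k$. Apply Lemma 5 at $(y_k(t),w(t))$, with $(y',\zeta')=(y(t),w(t))$, to both points in the definition of $g_\rho$. This gives

$$
g_\rho(t)\le2\rho_k^2G_{\rho_k}(y_k(t),w(t)).
$$

Since $\rho_k<2\rho/\nu$, (25) follows. For $\rho>\nu\rho_0$, use $g_\rho\le\rho\operatorname{diam}\Omega\le c\rho^2$. □

A Borel subset $\mathcal W$ of a Banach space is *prevalent* [12] if there is a random element $X$ with a tight law such that $w_0+X\in\mathcal W$ almost surely for every $w_0$. This is a translation-invariant version of "almost every." Prevalent sets are dense.

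**THEOREM 4.** *Assume (A), and let $0\le\gamma<1$. There is a prevalent set $\mathcal W\subset C^\gamma$ such that the following statements hold for each $w\in\mathcal W$.*

(a) *For all $a$, all $\varepsilon>0$, and all $q\in L^\infty$, problems (1) and (2) have solutions, and every solution has an ordinary control.*

(b) *For almost every $a$, (1) has a unique solution, and there is a constant $\lambda$ such that every solution of (2) satisfies (6) and (19) for all $q\in L^\infty$ and $0<\varepsilon\le1/\lambda$. The conclusion of Corollary 1 holds as well.*

(c) *For each ball $D$ there is a constant $c$ such that, for every $\lambda\ge1$, statement (b) holds with this $\lambda$ at all $a\in D$ outside a set of measure at most $c/\lambda$.*

*Statements (a)–(c) also hold almost surely for $w=\sigma B^\kappa$, for any $\sigma>0$ and $\kappa\in(0,1)$.*

*Proof.* Let $\mathcal W_{M,N}$ be the set of $w\in C^\gamma$ for which $\int_Qg_\rho\le N|Q|^{1/N}\rho^2$ for all $y\in\mathcal Y_M$, all $\rho>0$, and all dyadic $Q$. This set is closed, since $g_\rho(t)$ depends continuously on $w(t)$. Hence

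$$
\mathcal W=\bigcap_{M\ge1}\bigcup_{N\ge1}\mathcal W_{M,N}
$$

is a Borel set.

Choose $\kappa\in(\gamma,1)$ with $\kappa-\gamma<(1-\kappa)^3/16$. The law of $B^\kappa$ is tight in $C^\gamma$, since $C^{\gamma'}$ embeds compactly in $C^\gamma$ for $\gamma<\gamma'<\kappa$. By Lemma 7, $\mathcal W$ is prevalent.

For $w\in\mathcal W$, every Lipschitz curve satisfies (14). Statement (a) follows from Lemma 2 and the observation after (14). As $a$ ranges over a ball, the curves $y^*$ remain in a single $\mathcal Y_M$, so (14) holds with a common $\omega$. Theorem 1 and Lemma 4 then give (b) and (c).

For the last assertion, apply Lemma 7 with $w_0=0$ and with $\gamma$ slightly smaller than $\kappa$. □

## 7. Examples

In both examples $n=m=1$, $f(x,u)=u$, and $|a|<1$. The formula for $h$ applies for $|x|\le3$, and $h$ is extended as an even function of $x$ satisfying (A).

The first problem is

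$$
h(x,u)=\tfrac12u^2-2x^2,\qquad\Omega=[-1,1],\qquad w=0.\tag{P1}
$$

The quadratic form in (3) is $\int_Iu^2-4x^2\,dt$, which equals $-1/3$ for $u=1$ and $x=t$. Thus (3) fails for every $a$. On the other hand, (15) holds with $\alpha=1/2$. By Theorems 1 and 2, (5) holds for almost every $a$, with no restriction on $q$.

At $a=0$ the optimal value is negative, so there are two optimal controls $\pm u$ with distinct costates. An exceptional set is therefore needed in Theorem 2. For small $a\ne0$, both controls have $E=O(|a|)$, and the costate of at least one of them stays a fixed $L^2$ distance from $p^*$. By (20), any constant in (iii) satisfies $\lambda\ge c/|a|$ with $c>0$. Hence the order $1/\lambda$ in Theorem 2 cannot be improved.

The second problem is

$$
h(x,u)=\tfrac12x^2,\qquad\Omega=\{-1,1\}.\tag{P2}
$$

Theorem 4 applies, although the control set has only two points. Suppose instead that $w\in C^2$ and that $|a|+\|w\|_{C^2}$ is small. Let $x$ move at unit speed from $a$ toward $\dot w$ until they meet at a time $t_1$. Let it follow $\dot w$ on $[t_1,t_2]$, and let it have slope $-\operatorname{sign}w(1)$ on $[t_2,1]$. Here $t_2$ is determined by

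$$
\int_{t_2}^1\dot w-x\,dt=w(1).
$$

Since $|\ddot w|\le1/2$, we have $t_1\le2|a-\dot w(0)|$ and $1-t_2\le2|w(1)|^{1/2}$, so $t_1<t_2$.

The switching function $p+w$ has derivative $\dot w-x$. It vanishes on $[t_1,t_2]$, and $\dot x=-\operatorname{sign}(p+w)$ elsewhere. The relaxed problem is strictly convex in $x$, so $x$ is its only optimal state. Because $|\dot x|\le1/2$ on $[t_1,t_2]$, no ordinary control is optimal.

Thus Theorem 4 becomes false if $C^\gamma$ is replaced by $C^2$. We do not know whether it holds in the classes between Lipschitz and $C^2$.
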